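# A short proof of strong convergence to a common solution for pseudo-contractive mappings and variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Chamnarnpan and Kumam on approximating, in a real Hilbert space, a fixed point of a continuous pseudo-contractive mapping that also solves a continuous monotone variational inequality. We assume that such a point exists and impose the customary smallness condition on the viscosity coefficient. The original statement omits this condition, but its proof uses it and the conclusion can fail without it. Our proof consists of one inequality and one weak limit. It needs no preliminary bound on the iterates, no asymptotic regularity and no lemma on real sequences. The two bounded-variation hypotheses of the original theorem are not used.

**Mathematics Subject Classification:** 47H05; 47H09; 47J25.

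**Keywords:** monotone mapping, pseudo-contractive mapping, resolvent, variational inequality, viscosity approximation

## 1. Introduction

Many constrained optimization and fixed point problems can be written as variational inequalities. When such a problem has many solutions, a second, strongly monotone inequality can be used to select one of them. This article concerns an iteration that makes this selection.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $A:C\to H$, put
$$VI(C,A)=\{p\in C:\langle Ap,v-p\rangle\ge0\ \text{ for all } v\in C\}.$$
The mapping $A$ is *$m$-strongly monotone*, where $m>0$, if
$$\langle Ax-Ay,x-y\rangle\ge m\|x-y\|^2,\qquad x,y\in C,$$
and *monotone* if this holds with $m=0$. A mapping $T:C\to C$ is *pseudo-contractive* if $I-T$ is monotone, and $F(T)$ denotes its fixed point set. A bounded linear operator $B$ is *strongly positive* with coefficient $\bar\beta>0$ if $\langle Bx,x\rangle\ge\bar\beta\|x\|^2$ on $H$.

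For a nonexpansive mapping $S$, Halpern [1] studied the scheme
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n.$$
Moudafi [2] replaced the anchor $u$ by $f(x_n)$, where $f$ is a contraction. Marino and Xu [3] brought in a strongly positive operator:
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)Sx_n.$$
Zegeye [4] and Zegeye and Shahzad [5] treated continuous pseudo-contractive and monotone mappings through their resolvents. Chamnarnpan and Kumam [6, Theorem 3.1] combined these ideas in the scheme (3.1) below. Their argument bounds the iterates, estimates $\|x_{n+1}-x_n\|$ by comparing consecutive resolvents, identifies the weak cluster points, and applies Xu's lemma on real sequences [7].

For related schemes it is known that the estimate of $\|x_{n+1}-x_n\|$ can be avoided, together with the bounded-variation hypotheses it requires. See Maingé [8], Aoyama and Kimura [9], Saejung and Yotkaew [10], and Aoyama and Kohsaka [11]. The shortest argument of this kind known to us, and the closest to ours, is that of Sulaver [12, Lemmas 2.1–2.3 and Theorem 3.1]. It concerns Moudafi's scheme for a resolvent followed by a strongly quasi-nonexpansive mapping. It first proves boundedness by induction, then derives a recursion for the squared error, and finally resolves that recursion by a separate lemma on real sequences and a weak limit.

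In this article we prove the theorem of [6] without the boundedness argument and without a sequence lemma. If $a_n$ is the squared distance from $x_n$ to the desired solution, we show directly that, for a constant $\mu>0$ and every $\varepsilon>0$,
$$a_{n+1}\le\max\{2\varepsilon,\ a_n-\mu\varepsilon\alpha_n\}\quad\text{for all large }n.$$
Convergence is then immediate from $\sum\alpha_n=\infty$. Remark 3.2 records the corrections that the printed statement in [6] needs, and Remark 3.5 compares the proof with earlier ones.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. From Hilbert space theory we use the weak compactness and weak sequential compactness of bounded closed convex sets. We also use the characterization of the metric projection onto a nonempty closed convex set $K$: a point $p\in K$ equals $P_Kx$ if and only if $\langle x-p,v-p\rangle\le0$ for all $v\in K$.

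The three lemmas below are classical. We prove them so that nothing about monotone mappings has to be quoted. The first is due to Minty [13].

**Lemma 2.1.** *Let $K\subset H$ be nonempty, closed and convex, and let $M:K\to H$ be continuous and monotone. Then*
$$VI(K,M)=\{p\in K:\langle Mv,v-p\rangle\ge0\ \text{ for all }v\in K\}.$$
*In particular, $VI(K,M)$ is closed and convex.*

*Proof.* Monotonicity gives the inclusion $\subset$. For the converse, replace $v$ by $p+t(v-p)$ with $0<t\le1$, divide by $t$, and let $t\to0$. □

The next lemma goes back to Browder [14] and Hartman and Stampacchia [15]. It serves only to show that the iteration and its proposed limit are well defined. The proof is a finite intersection argument in the manner of Minty [13] and Debrunner and Flor [16], with the multipliers supplied by the familiar quadratic penalty.

**Lemma 2.2.** *If the mapping $M$ in Lemma 2.1 is $m$-strongly monotone, then $VI(K,M)$ has exactly one element.*

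*Proof.* Two solutions $p,q$ satisfy $\langle Mp-Mq,p-q\rangle\le0$, so they coincide. For existence, put
$$g_v(p)=\langle Mv,p-v\rangle+m\|p-v\|^2,\qquad v\in K.$$
The sets $\{p\in K:g_v(p)\le0\}$ are bounded, closed and convex, and by Lemma 2.1 a point common to all of them is a solution. By weak compactness it suffices to treat finitely many points $v_1,\dots,v_k$.

Let $p$ minimize $\Phi=\sum_i(g_{v_i}^+)^2$ on their convex hull, where $t^+=\max\{t,0\}$, and suppose that $\Phi(p)>0$. Take weights $\lambda_i$ proportional to $g_{v_i}^+(p)$ with sum $1$, and put $g=\sum\lambda_ig_{v_i}$ and $\bar v=\sum\lambda_iv_i$. Since $\nabla g(p)$ is a positive multiple of $\nabla\Phi(p)$, we have $\langle\nabla g(p),\bar v-p\rangle\ge0$. As $g$ is convex,
$$0<g(p)\le g(\bar v)=\frac12\sum_{i,j}\lambda_i\lambda_j\Big(m\|v_i-v_j\|^2-\langle Mv_i-Mv_j,v_i-v_j\rangle\Big)\le0.$$
This contradiction shows that $\Phi(p)=0$, as required. □

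Let $M:C\to H$ be continuous and monotone, let $r>0$ and let $x\in H$. Lemma 2.2, applied to $q\mapsto rMq+q-x$, gives a unique point $q=J_r^Mx\in C$ such that
$$\langle Mq,v-q\rangle+\frac1r\langle q-x,v-q\rangle\ge0,\qquad v\in C.\tag{2.1}$$

**Lemma 2.3.** *Let $M:C\to H$ be continuous and monotone.*

1. *If $q=J_r^Mx$ and $z\in VI(C,M)$, then $\|q-z\|^2\le\|x-z\|^2-\|x-q\|^2$.*
2. *If $q_n=J_{r_n}^Mx_n\rightharpoonup p$ and $(x_n-q_n)/r_n\to0$, then $p\in VI(C,M)$.*

*Proof.* By (2.1) and monotonicity,
$$\frac1r\langle x-q,v-q\rangle\le\langle Mv,v-q\rangle,\qquad v\in C.\tag{2.2}$$
For $v=z$ the right side is at most $0$, and expanding $\|(x-q)+(q-z)\|^2$ gives (1). In (2), we have $p\in C$, and passing to the limit in (2.2) gives $0\le\langle Mv,v-p\rangle$ for all $v\in C$. Now apply Lemma 2.1. □

For a continuous monotone $A:C\to H$ and a continuous pseudo-contractive $T:C\to C$, the resolvents used in [4–6] are
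$$F_r=J_r^A,\qquad T_r=J_r^{I-T}.$$
Indeed, for $M=I-T$, inequality (2.1) rearranges to
$$\langle v-q,Tq\rangle-\frac1r\langle v-q,(1+r)q-x\rangle\le0,\qquad v\in C,$$
which is [6, (2.2)]. Moreover,
$$F(T)=VI(C,I-T),\tag{2.3}$$
because the choice $v=Tp$ in $\langle p-Tp,v-p\rangle\ge0$ forces $p=Tp$.

## 3. Strong convergence theorems

We now prove the theorem of [6] and deduce its special cases.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $T:C\to C$ is continuous and pseudo-contractive, that $A:C\to H$ is continuous and monotone, and that $\mathfrak F=F(T)\cap VI(C,A)\neq\emptyset$. Let $f:H\to H$ be a contraction with constant $\beta\in[0,1)$, let $B$ be a strongly positive bounded linear operator on $H$ with coefficient $\bar\beta$, and let $\gamma\in\mathbb R$ satisfy $|\gamma|\beta<\bar\beta$. Starting from $x_1\in H$, define*
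$$\begin{cases}y_n=F_{r_n}x_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+[(1-\delta_n)I-\alpha_nB]T_{r_n}y_n,\end{cases}\tag{3.1}$$
*where $\alpha_n\in[0,1]$, $\delta_n\in\mathbb R$ and $r_n>0$ satisfy*

- (C1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (C2) $\delta_n\to0$;
- (C3) $\liminf_n r_n>0$.

*Then $\{x_n\}$ converges strongly to the unique $z\in\mathfrak F$ such that*
$$\langle(B-\gamma f)z,x-z\rangle\ge0,\qquad x\in\mathfrak F,\tag{3.2}$$
*or, equivalently, $z=P_{\mathfrak F}(I-B+\gamma f)z$. If $B$ is self-adjoint and $h'=\gamma f$ on $H$, then $z$ is the unique minimizer of $\frac12\langle Bx,x\rangle-h(x)$ over $\mathfrak F$.*

**Remark 3.2.** (1) The statement in [6] also assumes $\sum|\delta_{n+1}-\delta_n|<\infty$ and $\sum|r_{n+1}-r_n|<\infty$. Neither is needed.

(2) No condition on $\gamma$ is printed in [6], but the proof there treats $\bar\beta-\gamma\beta$ as positive, in line with the assumption $0<\gamma<\bar\beta/\beta$ of [3]. This restriction cannot be omitted. Take $H=C=\mathbb R$, $T=B=I$, $A=0$, $f(x)=x/2+1$ and $x_1=0$. For every $\gamma\ge2=\bar\beta/\beta$ we get $x_{n+1}\ge x_n+2\alpha_n$, so $x_n\to\infty$.

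(3) We define $T_r$ by [6, (2.2)]. Some later displays in [6] differ from that formula by a sign. These are misprints, since for $C=H$ the resulting mappings would fix the solutions of $Tq=-q$. Likewise, the minimization problem is printed there with $A$ and $C$ in place of $B$ and $\mathfrak F$.

*Proof of Theorem 3.1.* The mapping $G=B-\gamma f$ is continuous and $\mu$-strongly monotone, where $\mu=\bar\beta-|\gamma|\beta>0$. By (2.3) and Lemma 2.1, the set $\mathfrak F$ is closed and convex. Hence (3.2) has a unique solution $z$ by Lemma 2.2. Put
$$u_n=T_{r_n}y_n,\qquad w_n=\delta_nx_n+(1-\delta_n)u_n,\qquad a_n=\|x_n-z\|^2,$$
$$s_n=\|x_n-y_n\|^2+\|y_n-u_n\|^2,\qquad d_n=\big(s_n+\|w_n-x_{n+1}\|^2\big)^{1/2}.$$
Let $L=3(\|B\|+|\gamma|\beta)$. We consider only $n$ so large that $|\delta_n|\le\frac16$ and $4L^2\alpha_n\le\mu$. Since $\|x_n-u_n\|^2\le2s_n$, each of $x_n,y_n,u_n$ lies within $2d_n$ of $w_n$. Therefore
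$$x_n,\ y_n,\ u_n\ \text{ lie within }3d_n\text{ of }x_{n+1}.\tag{3.3}$$

**Step 1.** We show that
$$a_n-a_{n+1}\ge\tfrac14d_n^2+\alpha_n\big(\mu a_{n+1}+2\langle Gz,x_{n+1}-z\rangle\big).\tag{3.4}$$

Two applications of Lemma 2.3(1) give $\|u_n-z\|^2\le a_n-s_n$. Hence
$$\begin{aligned}\|w_n-z\|^2&=\delta_na_n+(1-\delta_n)\|u_n-z\|^2-\delta_n(1-\delta_n)\|x_n-u_n\|^2\\&\le a_n-(1-\delta_n)(1-2|\delta_n|)s_n\le a_n-\tfrac12s_n.\end{aligned}$$
By (3.1), $w_n-x_{n+1}=\alpha_n(Bu_n-\gamma f(x_n))$. Expanding the left side as $\|(w_n-x_{n+1})+(x_{n+1}-z)\|^2$, we obtain
$$a_n-a_{n+1}\ge\tfrac12d_n^2+2\alpha_n\langle Bu_n-\gamma f(x_n),x_{n+1}-z\rangle.$$
By (3.3), the vector $Bu_n-\gamma f(x_n)$ lies within $Ld_n$ of $Gx_{n+1}$. So, by strong monotonicity, the last inner product is at least
$$\mu a_{n+1}+\langle Gz,x_{n+1}-z\rangle-Ld_n\sqrt{a_{n+1}}.$$
This gives (3.4), because
$$2\alpha_nLd_n\sqrt{a_{n+1}}\le\tfrac14d_n^2+4L^2\alpha_n^2a_{n+1}\le\tfrac14d_n^2+\alpha_n\mu a_{n+1}.$$

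**Step 2.** Fix $\varepsilon>0$. We show that there is an $N$ such that
$$a_{n+1}\le\max\{2\varepsilon,\ a_n-\mu\varepsilon\alpha_n\},\qquad n\ge N.\tag{3.5}$$

Suppose that this inequality fails on an infinite set $E$ of indices. For $n\in E$ we have $a_n-a_{n+1}<\mu\varepsilon\alpha_n$, so (3.4) forces $\alpha_n>0$ and
$$\frac{d_n^2}{4\alpha_n}+\mu\|x_{n+1}-z\|^2+2\langle Gz,x_{n+1}-z\rangle<\mu\varepsilon.\tag{3.6}$$
The quadratic $\mu t^2-2\|Gz\|t$ is bounded below and tends to infinity with $t$. Thus, along $E$, the points $x_{n+1}$ are bounded and $d_n^2=O(\alpha_n)$. In particular, $d_n\to0$ and $d_n/r_n\to0$ along $E$.

Pass to a subsequence of $E$ on which $x_{n+1}\rightharpoonup p$. By (3.3), also $y_n\rightharpoonup p$ and $u_n\rightharpoonup p$. Lemma 2.3(2), applied to $A$ and to $I-T$, gives $p\in\mathfrak F$. But $a_{n+1}>2\varepsilon$ on $E$, so (3.6) yields $2\langle Gz,p-z\rangle\le-\mu\varepsilon$. This contradicts (3.2) and proves (3.5).

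Iterating (3.5) gives
$$a_{n+1}\le\max\Big\{2\varepsilon,\ a_N-\mu\varepsilon\sum_{k=N}^n\alpha_k\Big\},\qquad n\ge N.$$
By (C1), the right side equals $2\varepsilon$ for all large $n$. Since $\varepsilon$ was arbitrary, $x_n\to z$.

It remains to check the other two descriptions of $z$. By the characterization of the projection, (3.2) is equivalent to $z=P_{\mathfrak F}(z-Gz)$. If $B$ is self-adjoint and $h'=\gamma f$, then $\varphi(x)=\frac12\langle Bx,x\rangle-h(x)$ has gradient $G$. For $x\in\mathfrak F$, strong monotonicity and (3.2) then give
$$\varphi(x)-\varphi(z)=\int_0^1\langle G(z+t(x-z)),x-z\rangle\,dt\ge\frac\mu2\|x-z\|^2.\qquad\square$$

The special cases in [6, Corollaries 3.2–3.5] follow under the same conditions.

**Corollary 3.3.** *Keep the assumptions of Theorem 3.1, with $\mathfrak F$ redefined where indicated and assumed nonempty.*

1. *If $f\equiv u$ and $\gamma=1$, then $\{x_n\}$ converges strongly to the unique $z\in\mathfrak F$ with $\langle Bz-u,x-z\rangle\ge0$ for all $x\in\mathfrak F$.*
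2. *If $T_{r_n}y_n$ is replaced by $F_{r_n}x_n$ in (3.1), the conclusion holds with $\mathfrak F=VI(C,A)$.*
3. *If $T_{r_n}y_n$ is replaced by $T_{r_n}x_n$ in (3.1), the conclusion holds with $\mathfrak F=F(T)$.*
4. *If $C=H$, the conclusion holds with $\mathfrak F=F(T)\cap A^{-1}(0)$.*

*Proof.* In (1), take $\beta=0$. For (2), take $T=I$, so that $T_r=P_C$ fixes $y_n$. For (3), apply (2) with $A=I-T$ and use (2.3). For (4), note that $VI(H,A)=A^{-1}(0)$. □

**Remark 3.4.** The convergence proof uses only that $B$ and $f$ are Lipschitz continuous and that $B-\gamma f$ is strongly monotone, so $B$ may be nonlinear. Also, (C3) is used only to pass from $d_n^2=O(\alpha_n)$ to $d_n/r_n\to0$. It may therefore be replaced by $\alpha_n/r_n^2\to0$. This last condition is due to Sulaver [12], who shows that the exponent $2$ is sharp for the scheme studied there.

**Remark 3.5.** Several ingredients of the proof come from earlier work. Examining the indices at which the error fails to decrease is Maingé's idea [8]. The estimate $d_n^2=O(\alpha_n)$ on the relevant indices appears, in other notation, in [12]. Descent inequalities whose gain is measured at the new iterate are familiar from Mann iterations for accretive operators; see, for example, [17].

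The simplification comes from combining the inequality (3.4) with the threshold in (3.5).

- No constant in (3.4) depends on a bound for the iterates. At the only indices where compactness is needed, (3.6) supplies boundedness and vanishing residuals together. This removes the boundedness induction of [6, 12], and with it the estimate $\|I-\rho B\|\le1-\rho\bar\beta$ used in [3, 6].
- At every other large index, the error is already at most $2\varepsilon$ or falls by at least $\mu\varepsilon\alpha_n$. Summation therefore replaces the sequence lemmas of [7, 8, 10, 12], and there is no need to distinguish whether $\{a_n\}$ is eventually monotone.
- Resolvents with different indices are never compared. Step 2 of the proof in [6], which makes this comparison, applies Xu's lemma to a recursion containing $|\alpha_n-\alpha_{n-1}|$, although (C1) makes this term neither summable nor $o(\alpha_n)$. No such term arises here, so every sequence satisfying (C1) is covered.
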